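# A derivative-free line search for the Broyden-like method: one regular accumulation point and a sharp dimension-free evaluation bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang, Zhou and Sun proved global and superlinear convergence of a Broyden-like method, assuming a bounded level set, a Lipschitz Jacobian on that set, and nonsingularity at every accumulation point. We change the line search and strengthen their theorem in two directions. First, for any continuous mapping, one accumulation point near which the Jacobian exists, is Lipschitz and is nonsingular suffices for Q-superlinear convergence to a solution. Second, if the mapping has a Lipschitz inverse and its Jacobian is Lipschitz in the Frobenius norm, then the relative residual after any number $N$ of function evaluations is at most $(CK/\sqrt N)^N$. Here $K=1+b+h$, where $b$ is the scaled error of the initial matrix and $h$ is the Kantorovich number, and $C$ does not depend on the dimension. The first result needs a positive line search parameter $\rho$, and the second, in this form, needs $\rho$ to be at most the Lipschitz constant of the Jacobian. For $K\ge2$ and relative accuracies $\varepsilon\le1/K$, we prove that the resulting number of evaluations is optimal up to a constant factor among deterministic derivative-free methods, when the dimension is unrestricted.

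**Keywords** Nonlinear equation · Broyden-like method · Derivative-free line search · Superlinear convergence · Evaluation complexity

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a continuous mapping of which only values can be computed. The problem studied here is

$$F(x)=0. \tag{1.1}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The Broyden-like method solves $B_kd^k=-F(x^k)$, moves to $x^{k+1}=x^k+\lambda_kd^k$, and sets

$$B_{k+1}=B_k+\theta_k\frac{(y^k-B_ks^k)(s^k)^T}{\|s^k\|^2},\qquad s^k:=x^{k+1}-x^k,\quad y^k:=F(x^{k+1})-F(x^k). \tag{1.2}$$

The choice $\theta_k=1$ is that of Broyden (1965). The factor $\theta_k$, due to Powell (1970), keeps the matrices nonsingular. Throughout, $f_k:=\|F(x^k)\|$.

The direction $d^k$ need not decrease $\|F\|$, so the choice of $\lambda_k$ requires care. Griewank (1986) gave a derivative-free rule that works in the range of $F$. Li and Fukushima (2000) allowed the residual to increase by a summable amount, and Tang, Zhou and Sun (2022) relaxed their rule as follows.

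**Tang–Zhou–Sun line search (N-DFLS):** Let $\sigma,\delta\in(0,1)$, $\tau\in(0,1]$, $\eta_k>0$ and $\sum_k\eta_k\le\eta<\infty$. The step size is the first $t$ among $1,\delta,\delta^2,\dots$ with

$$\|F(x^k+td^k)\|\le(1+\eta_k)\Phi_k-\sigma\|td^k\|^2,$$

where $\Phi_0=f_0$ and

$$\Phi_{k+1}=(1-\tau)\frac{[(1+\eta_k)\Phi_k+1]f_{k+1}}{f_{k+1}+1}+\tau f_{k+1}. \tag{1.3}$$

Their main result (Theorems 3–5 there) is Q-superlinear convergence to a solution. It assumes that $F$ is continuously differentiable, that

$$\Omega:=\{x:\|F(x)\|\le e^\eta f_0\}$$

is bounded, that $F'$ is Lipschitz on $\Omega$, and that $F'$ is nonsingular at every accumulation point. In addition, the parameter of a separate unit-step test must have a particular value depending on $f_0$. Burdakov and Kamandi (2018) treat multipoint secant methods under similar assumptions. For inexact Newton methods with backtracking, by contrast, one accumulation point with a nonsingular Jacobian is enough (Eisenstat & Walker, 1994).

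These theorems do not bound the work. Local rates of the form $(C/\sqrt k)^k$ for Broyden's method are due to Griewank (1987) and, with explicit constants, to Lin, Ye and Zhang (2021), who require $x^0$ and $B_0$ to be close to the solution and its Jacobian. Jiang and Mokhtari (2024) obtained a global rate of this form for a quasi-Newton extragradient method on strongly monotone Lipschitz equations. For methods that use Jacobians, global bounds under uniform nondegeneracy are given by Polyak and Tremba (2020), and lower bounds on the number of linearizations by Yudin and Gasnikov (2026).

In this paper we keep the update (1.2) and replace the line search. Our test combines the slack of Li and Fukushima with Griewank's idea of measuring a step in the range of $F$.

**Residual-path line search (R-DFLS):** Let $\sigma\in(0,\frac12]$ and $\rho\ge0$, and put

$$\omega_k(t):=\|F(x^k+td^k)-F(x^k)\|+\rho\|td^k\|^2 .$$

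The step size is the first of the trial values

$$t_0=1,\qquad t_1=\frac{f_k}{\sqrt{k+1}\,(f_k+\omega_k(1))},\qquad t_{l+1}=\frac{\eta_k\Phi_k}{3\,\omega_k(t_l)}\,t_l\quad(l\ge1) \tag{1.4}$$

that satisfies

$$\|F(x^k+td^k)\|\le(1+\eta_k)\Phi_k-\sigma\,\omega_k(t). \tag{1.5}$$

Call a point $x^*$ *regular* if $F$ has a Lipschitz continuous Jacobian near $x^*$ and $F'(x^*)$ is nonsingular. A regular point is not assumed to solve (1.1). We prove three results.

1. If $\rho>0$ and one accumulation point is regular, then it solves (1.1) and the whole sequence converges to it Q-superlinearly (Theorems 3 and 4). No level set has to be bounded, $F$ need only be continuous elsewhere, and no parameter has to be tuned.

2. Suppose that, for all $x,z\in\mathbb R^n$,
$$\|x-z\|\le\beta\|F(x)-F(z)\|,\qquad\|F'(x)-F'(z)\|_F\le L\|x-z\|. \tag{1.6}$$
Put
$$b:=\beta\|B_0-F'(x^0)\|_F,\qquad h:=\beta^2(L+\rho)f_0,\qquad K:=1+b+h. \tag{1.7}$$
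If $\Phi_k$ is kept below a fixed multiple of $f_k$, then the residual after $N$ evaluations is at most $(CK/\sqrt N)^Nf_0$ (Theorem 5). Rejected trial points are counted, and the method does not use $\beta$ or $L$. A level-set version of (1.6) suffices.

3. For $K\ge2$ and $\varepsilon\le1/K$, the optimal worst-case number of evaluations needed to reach the residual $\varepsilon f_0$ under (1.6) has the order of
$$\Psi(K,\varepsilon):=K^2+\frac{\ln(1/\varepsilon)}{\ln\bigl(2+K^{-2}\ln(1/\varepsilon)\bigr)}. \tag{1.8}$$
Here $\rho=0$ in (1.7), the optimum is over deterministic methods that use only values of $F$, and the dimension is unrestricted. Our method attains this order (Theorem 6 and Corollary 1).

In particular, even when $B_0=F'(x^0)$, reducing the residual by the factor $2h$, $h\ge1$, costs such methods order $h^2$ evaluations in the worst case. The damped Newton method needs only $O(h)$ iterations for this (Polyak & Tremba, 2020). Our convergence theorems concern R-DFLS, and we do not claim them for N-DFLS. Remark 3 shows that the second result fails for N-DFLS.

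Section 2 states the algorithm. Section 3 proves its global and superlinear convergence, and Section 4 proves the upper and lower bounds. Section 5 treats complementarity problems, and Section 6 concludes.

## 2 Broyden-like method based on R-DFLS

**Algorithm R-BLM**

**Step 0** Choose $\sigma\in(0,\frac12]$, $\tau\in(0,1]$, $\theta\in(0,1)$, $\xi\in[1,\infty]$, $\rho\ge0$, and numbers $\eta_k>0$ with $\sum_k\eta_k\le\eta<\infty$. Take $x^0$ and a nonsingular $B_0$. Put $\Phi_0:=f_0$ and $k:=0$.

**Step 1** Stop if $f_k=0$.

**Step 2** Solve $B_kd^k=-F(x^k)$.

**Step 3** Find $\lambda_k$ by R-DFLS and put $x^{k+1}:=x^k+\lambda_kd^k$.

**Step 4** Choose any $\Phi_{k+1}$ with

$$f_{k+1}\le\Phi_{k+1}\le\min\{\xi f_{k+1},\ (1-\tau)(1+\eta_k)\Phi_k+\tau f_{k+1}\}. \tag{2.1}$$

The first entry of the minimum is omitted when $\xi=\infty$.

**Step 5** Form $B_{k+1}$ by (1.2), with $|\theta_k-1|\le\theta$ and $B_{k+1}$ nonsingular. Increase $k$ by one and return to Step 1.

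Sums over $k$ always run over the iterations that are performed. We write $\bar\omega_k:=\omega_k(\lambda_k)=\|y^k\|+\rho\|s^k\|^2$.

**Theorem 1** *Algorithm R-BLM is well defined for every continuous $F$. A trial value $t$ is accepted whenever*

$$\omega_k(t)\le\tfrac23\eta_k\Phi_k, \tag{2.2}$$

*and $t_{l+1}<t_l/2$ whenever $l\ge1$ and $t_l$ is rejected.*

*Proof* Suppose that $0<f_k\le\Phi_k$ and that $B_k$ is nonsingular. Since

$$\|F(x^k+td^k)\|+\sigma\omega_k(t)\le f_k+\tfrac32\omega_k(t),$$

inequality (2.2) implies (1.5). A rejected $t_l$ therefore violates (2.2), and (1.4) gives $0<t_{l+1}<t_l/2$ for $l\ge1$. As $\omega_k(t)\to0$ for $t\to0$, the search is finite.

By (1.5), $f_{k+1}\le(1+\eta_k)\Phi_k$, so $\Phi_{k+1}=f_{k+1}$ satisfies (2.1). Finally, $\det B_{k+1}$ is affine in $\theta_k$ and nonzero at $\theta_k=0$, so at most one value of $\theta_k$ is excluded. Induction on $k$ finishes the proof. □

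**Lemma 1** *Let $\Lambda:=e^\eta/(\sigma\tau)$. Then*

(i) *$f_j\le\Phi_j\le e^\eta\Phi_k$ for $j\ge k$;*

(ii) *$\sum_k\bar\omega_k\le\Lambda f_0$.*

*Proof* By (1.5) and (2.1),

$$\Phi_{k+1}\le(1+\eta_k)\Phi_k-\sigma\tau\bar\omega_k .$$

This gives (i). For (ii), divide by $\prod_{i\le k}(1+\eta_i)$, which is at most $e^\eta$, and sum the resulting telescoping inequalities. □

**Remark 1** Step 4 allows the choice $\Phi_k=f_k$ of Li and Fukushima. It also allows (1.3), with $\xi=1+e^\eta f_0$: the fraction in (1.3) lies between $f_{k+1}$ and $(1+\eta_k)\Phi_k$, and is at most $(1+e^\eta f_0)f_{k+1}$. With $\xi=\infty$, Step 4 allows running averages in the manner of Zhang and Hager (2004) and Cheng and Li (2009). Tang et al. (2022, Remark 2) observe that their superlinear analysis needs $\Phi_k\le\xi f_k$ with $\xi$ finite. Section 3 does not need it.

## 3 Global and local superlinear convergence

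The following condition on an iteration $k$ involves constants $\beta,r>0$ and $L\ge0$. We shall verify it separately for each theorem.

**Condition A** One has $\|s^k\|\le r$. On the closed ball of radius $r$ about $x^k$, the Jacobian exists and is $L$-Lipschitz in the Frobenius norm. Moreover,

$$\|s\|\le\beta\bigl(\|F(x^k+s)-F(x^k)\|+\rho\|s\|^2\bigr)\qquad\text{for all }s\in\mathbb R^n. \tag{3.1}$$

Under this condition we put

$$J_k:=F'(x^k),\qquad E_k:=B_k-J_k,\qquad\zeta_k:=\beta\frac{\|E_kd^k\|}{\|d^k\|},\qquad h_k:=\beta^2(L+\rho)f_k .$$

Inequality (3.1) gives $\|td^k\|\le\beta\omega_k(t)$. Letting $s\to0$ along rays, it also gives $\|s\|\le\beta\|J_ks\|$ for all $s$.

The next lemma is a quantitative form of the bounded deterioration argument of Broyden, Dennis and Moré (1973). Compare Li and Fukushima (2000, Lemma 2.6).

**Lemma 2** *If Condition A holds with the same constants for all $k\ge k_0$, then*

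$$\Bigl((1-\theta^2)\sum_{k\ge k_0}\zeta_k^2\Bigr)^{1/2}\le\beta\|E_{k_0}\|_F+2\Lambda\beta^2Lf_0 .$$

*Proof* With $u:=s^k/\|s^k\|$, formula (1.2) reads

$$E_{k+1}=E_k(I-\theta_kuu^T)+\theta_k\frac{(y^k-J_ks^k)u^T}{\|s^k\|}+(J_k-J_{k+1}).$$

Each of the last two terms has Frobenius norm at most $L\|s^k\|$. The first term satisfies

$$\|E_k(I-\theta_kuu^T)\|_F^2=\|E_k\|_F^2-\theta_k(2-\theta_k)\|E_ku\|^2,$$

and $\theta_k(2-\theta_k)\ge1-\theta^2$. Hence

$$\beta\|E_{k+1}\|_F\le\bigl(\beta^2\|E_k\|_F^2-(1-\theta^2)\zeta_k^2\bigr)^{1/2}+2\beta^2L\bar\omega_k .$$

Let $\Gamma_k:=\bigl(\beta^2\|E_k\|_F^2+(1-\theta^2)\sum_{i=k_0}^{k-1}\zeta_i^2\bigr)^{1/2}$. The triangle inequality in $\mathbb R^2$ yields $\Gamma_{k+1}\le\Gamma_k+2\beta^2L\bar\omega_k$. Now sum and apply Lemma 1 (ii). □

**Lemma 3** *Let Condition A hold at iteration $k$, and let $\zeta_k\le\frac18$. Then:*

(i) *$\|d^k\|\le\frac87\beta f_k$.*

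(ii) *Let $t\in(0,1]$ and $\|td^k\|\le r$, and put $\nu:=\frac43(\zeta_k+th_k)$. Then*

$$\|F(x^k+td^k)\|\le(1-t+t\nu)f_k,\qquad\omega_k(t)\le t(1+\nu)f_k. \tag{3.2}$$

*If also $th_k\le\frac18$, then $t$ satisfies (1.5).*

(iii) *$\lambda_kf_k\le\bar\omega_k\bigl(\frac98+\frac12\beta^2L\bar\omega_k\bigr)$.*

*Proof* From $J_kd^k=-F(x^k)-E_kd^k$ we get $\|d^k\|\le\beta f_k+\zeta_k\|d^k\|$, which proves (i). The same identity, Taylor's formula and (i) give

$$\|F(x^k+td^k)-(1-t)F(x^k)\|+\rho\|td^k\|^2\le\frac{t\zeta_k}{\beta}\|d^k\|+\Bigl(\frac L2+\rho\Bigr)t^2\|d^k\|^2\le t\nu f_k .$$

Both inequalities in (3.2) follow. If $th_k\le\frac18$, then $\nu\le\frac13$, and therefore

$$\|F(x^k+td^k)\|+\sigma\omega_k(t)\le\bigl(1-\tfrac12t+\tfrac32t\nu\bigr)f_k\le f_k\le\Phi_k .$$

This proves (ii). Finally, $-\lambda_kF(x^k)=y^k+E_ks^k+(J_ks^k-y^k)$, so

$$\lambda_kf_k\le\|y^k\|+\frac{\|s^k\|}{8\beta}+\frac L2\|s^k\|^2 .$$

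Since $\|y^k\|\le\bar\omega_k$ and $\|s^k\|\le\beta\bar\omega_k$, we obtain (iii). □

### 3.1 Global convergence

In the rest of Section 3 the sequence $\{x^k\}$ is infinite, since otherwise it ends at a solution.

**Theorem 2** *Let $F$ be continuous and $\rho>0$. Then the vectors $F(x^k)$ converge. If an accumulation point $x^*$ of $\{x^k\}$ is isolated in $\{x:F(x)=F(x^*)\}$, then $x^k\to x^*$.*

*Proof* By Lemma 1 (ii), $\sum_k\|y^k\|<\infty$ and $s^k\to0$. Thus $F(x^k)$ converges, and $F$ takes the same value at all accumulation points. Consequently $x^*$ is an isolated accumulation point.

The remaining argument is standard. For small $\epsilon>0$, only finitely many $k$ satisfy $\epsilon\le\|x^k-x^*\|\le2\epsilon$, and eventually $\|s^k\|<\epsilon$. So once a sufficiently late iterate is within distance $\epsilon$ of $x^*$, all subsequent iterates are. □

**Theorem 3** *Let $F$ be continuous and $\rho>0$. If $\{x^k\}$ has a regular accumulation point $x^*$, then $x^k\to x^*$ and $F(x^*)=0$.*

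*Proof* There are $r,\beta_0,L>0$ such that, on the closed ball of radius $2r$ about $x^*$, the Jacobian is $L$-Lipschitz in the Frobenius norm and $\|x-z\|\le\beta_0\|F(x)-F(z)\|$. Theorem 2 gives $x^k\to x^*$.

Put $\beta:=\max\{\beta_0,1/(\rho r)\}$. For large $k$ we have $\|x^k-x^*\|\le r$ and $\|s^k\|\le r$. Then (3.1) holds for $\|s\|\le r$ because $\beta\ge\beta_0$, and for $\|s\|>r$ because $\beta\rho\|s\|\ge1$. Thus Condition A holds for all large $k$. By Lemma 2, these $\zeta_k$ are square summable. In particular, $\zeta_k\to0$.

Suppose that $\lim f_k>0$. By Lemma 3 (i) the directions $d^k$ are bounded. By continuity of $F$, so are the numbers $\omega_k(1)$. Hence there is $c>0$ such that the value $t_1$ of (1.4) satisfies

$$\frac{c}{\sqrt{k+1}}\le t_1\le\frac1{\sqrt{k+1}}$$

at every iteration $k$. For large $k$ we therefore have $\|t_1d^k\|\le r$ and $t_1h_k\le\frac18$. By Lemma 3 (ii), $t_1$ satisfies (1.5), so $\lambda_k\ge t_1$. Since $\bar\omega_k\to0$, Lemma 3 (iii) now gives

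$$\bar\omega_k\ge\frac{\lambda_kf_k}2\ge\frac{cf_k}{2\sqrt{k+1}}$$

for large $k$. This contradicts Lemma 1 (ii). Hence $F(x^*)=0$. □

### 3.2 Local superlinear convergence

**Theorem 4** *Under the assumptions of Theorem 3, $\lambda_k=1$ for all large $k$, and*

$$\sum_k\left(\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\right)^2<\infty .$$

*In particular, the convergence is Q-superlinear.*

*Proof* By Theorem 3 and its proof, $\zeta_k\to0$, $h_k\to0$ and $d^k\to0$. For large $k$, Lemma 3 (ii) with $t=1$ shows that $\lambda_k=1$ and

$$f_{k+1}\le\tfrac43(\zeta_k+h_k)f_k\le\tfrac13f_k. \tag{3.3}$$

So $h_k$ decays geometrically. Since $\zeta_k$ is square summable, so is $f_{k+1}/f_k$. Near $x^*$, the quantity $\|F(x)\|$ lies between two positive multiples of $\|x-x^*\|$, and the claim follows. □

**Remark 2** The assumptions of Tang et al. (2022) imply those of Theorems 3 and 4. Boundedness of $\Omega$ provides an accumulation point $x^*$. It lies in the interior of $\Omega$, because $\|F(x^*)\|\le f_0\prod_k(1+\eta_k)<e^\eta f_0$. Their other assumptions then make $x^*$ regular.

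## 4 Number of function evaluations

### 4.1 Upper bound

**Assumption 1** $F$ is continuously differentiable, and there are $\beta>0$ and $L\ge0$ such that

(i) $\|z-x\|\le\beta(\|F(z)-F(x)\|+\rho\|z-x\|^2)$ for all $x\in\Omega$ and $z\in\mathbb R^n$;

(ii) $\|F'(x)-F'(z)\|_F\le L\|x-z\|$ for all $x,z$ within distance $\beta\Lambda f_0$ of $\Omega$.

Condition (1.6) implies Assumption 1 for every $\rho\ge0$.

If $\rho>0$, Assumption 1 also holds whenever $\Omega$ is bounded, $F'$ is locally Lipschitz, and $F'$ is nonsingular on $\Omega$. Indeed, compactness gives $\beta_0,r>0$ with $\|z-x\|\le\beta_0\|F(z)-F(x)\|$ for $x\in\Omega$ and $\|z-x\|\le r$. One then takes $\beta=\max\{\beta_0,1/(\rho r)\}$.

Each trial value costs one evaluation of $F$. Let $\hat x^N$ be the current iterate after $N$ evaluations, not counting $F(x^0)$. If the algorithm has already stopped, $\hat x^N$ is the last iterate.

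**Theorem 5** *Let Assumption 1 hold, let $\xi<\infty$, and define $K$ by (1.7). There is a constant $C\ge1$, depending only on $\sigma,\tau,\theta,\xi,\eta$, such that Algorithm R-BLM rejects at most $C^2K^2$ trial values in its entire run, and*

$$\|F(\hat x^N)\|\le\left(\frac{CK}{\sqrt N}\right)^Nf_0\qquad\text{for all }N\ge1. \tag{4.1}$$

*The iterates converge to a solution of (1.1).*

*Proof* The constants $C_1,\dots,C_4$ below depend only on $\sigma,\tau,\theta,\xi,\eta$. By Lemma 1, all iterates lie in $\Omega$ and

$$\sum_k\|s^k\|\le r:=\beta\Lambda f_0 .$$

So the iterates converge, and Condition A holds at every iteration. Since $r\ge2\beta f_k$, the restriction $\|td^k\|\le r$ in Lemma 3 (ii) holds automatically.

Put $Y_k:=\beta^2(L+\rho)\bar\omega_k$. Lemmas 1 and 2 give

$$h_k\le e^\eta h,\qquad\sum_kY_k\le\Lambda h,\qquad\sum_k\zeta_k^2\le C_1K^2. \tag{4.2}$$

In particular, at most $64C_1K^2$ iterations have $\zeta_k>\frac18$. Call iteration $k$ *good* if $\zeta_k\le\frac18$ and $h_k\le\frac18$.

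*(a) At most $C_3K^2$ iterations are not good.* Let $\kappa:=1/(8\xi e^\eta)$, and suppose that $h_k>\kappa$ for $k=0,\dots,m-1$. Consider an index $k<m$ with

$$\zeta_k\le\tfrac18\qquad\text{and}\qquad k+1\ge64e^{2\eta}h^2 .$$

Then $t_1h_k\le\frac18$, so $\lambda_k\ge t_1$ by Lemma 3 (ii). By (3.2) with $t=1$, we have $f_k+\omega_k(1)\le3(1+h_k)f_k$. Hence

$$\lambda_kh_k\ge\frac{h_k}{3(1+h_k)\sqrt m}\ge\frac{\kappa}{6\sqrt m}.$$

Lemma 3 (iii) gives $\lambda_kh_k\le Y_k(\frac98+\frac12Y_k)$, and thus

$$Y_k\ge\min\{1,\tfrac12\lambda_kh_k\}\ge\frac{\kappa}{12\sqrt m}.$$

Summing over these indices and using (4.2), we obtain

$$m-64C_1K^2-64e^{2\eta}h^2\le\frac{12\Lambda h}{\kappa}\sqrt m .$$

Therefore $m\le C_2K^2$. So there is an index $j\le C_2K^2$ with $h_j\le\kappa$. By Lemma 1 (i) and $\Phi_j\le\xi f_j$, every $k\ge j$ has $h_k\le\xi e^\eta h_j\le\frac18$. This proves (a).

*(b) One has $\sum_k(f_{k+1}/f_k)^2\le C_4K^2$.* At a good iteration, $\lambda_k=1$ and (3.3) holds, by Lemma 3 (ii). Then $\bar\omega_k\ge f_k-f_{k+1}\ge\frac23f_k$, so $h_k\le\frac32Y_k$ and

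$$f_{k+1}/f_k\le\tfrac43\zeta_k+2Y_k .$$

At any other iteration, $f_{k+1}/f_k\le(1+\eta)\xi$. Now (b) follows from (4.2) and (a).

*(c) At most $2C_3K^2+2e^{2\eta}h^2$ trial values are rejected.* A good iteration rejects none. So $t_0$ and $t_1$ account for at most $2C_3K^2$ rejections.

For the later trial values, (3.1) and Theorem 1 give

$$\|t_ld^k\|\le2^{1-l}t_1\beta\omega_k(1)\le\frac{2^{1-l}\beta f_k}{\sqrt{k+1}}\le r\qquad(l\ge1). \tag{4.3}$$

The difference quotient $(F(x^k+td^k)-F(x^k))/t$ equals $\int_0^1F'(x^k+vtd^k)d^k\,dv$. Comparing it at $t_{l+1}<t_l$, and using $\|d^k\|\le\beta\omega_k(t_l)/t_l$, we get

$$\frac{\omega_k(t_{l+1})}{t_{l+1}}\le\frac{\omega_k(t_l)}{t_l}+\frac L2t_l\|d^k\|^2\le\Bigl(1+\frac{\beta L}2\|t_ld^k\|\Bigr)\frac{\omega_k(t_l)}{t_l}.$$

Let $a_k:=e^\eta h/\sqrt{k+1}$. By (1.4) and (4.3),

$$\omega_k(t_{l+1})\le\tfrac13(1+2^{-l}a_k)\,\eta_k\Phi_k .$$

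In view of (2.2), $t_{l+1}$ can be rejected only if $2^l<a_k$. There are no such $l\ge1$ when $a_k\le1$, and at most $a_k$ of them otherwise. Finally,

$$\sum_{k+1\le e^{2\eta}h^2}a_k\le2e^{2\eta}h^2,$$

which proves (c).

*(d) Proof of (4.1).* We may assume $F(\hat x^N)\ne0$. Put $q_i:=\|F(\hat x^i)\|/\|F(\hat x^{i-1})\|$. A rejected trial gives $q_i=1$, and an accepted trial gives one of the ratios in (b). By (b) and (c), $\sum_iq_i^2\le C^2K^2$ for a suitable $C$. The arithmetic–geometric mean inequality yields

$$\prod_{i=1}^Nq_i\le\Bigl(\frac{C^2K^2}{N}\Bigr)^{N/2}.$$

This is (4.1). It also shows that the limit of the iterates is a solution. □

**Remark 3** No bound of this kind holds for N-DFLS. Take $n=1$, $F(x)=x$, $x^0=1$ and $B_0=\epsilon\in(0,1)$. Then $\beta=1$, $L=0$ and $b<1$. The first accepted step size must satisfy $\delta^l\le(2+\eta)\epsilon$, so the cost of the first iteration is unbounded as $\epsilon\to0$.

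### 4.2 Lower bound

For $b,h\ge0$, let $\mathcal P_n(b,h)$ consist of the triples $(F,x^0,B_0)$ in dimension $n$ such that $B_0$ is nonsingular and (1.6) holds with constants satisfying

$$\beta\|B_0-F'(x^0)\|_F\le b,\qquad\beta^2Lf_0\le h .$$

A *deterministic method* is given $n,b,h,x^0,B_0$ and $F(x^0)$. It selects points $z^1,z^2,\dots$, each an arbitrary function of these data and of the values of $F$ at the earlier points.

The proof uses the resisting oracle technique of Nemirovski and Yudin (1983). It also uses orthogonal Hessenberg matrices, written as products of plane rotations (see Gragg, 1986). Such matrices can make Krylov methods stagnate (Greenbaum & Strakoš, 1994), and orthogonal linear systems are hard for all transpose-free methods (Dereziński, Epperly & Meyer, 2026).

A linear example cannot serve when $B_0=F'(x^0)$. We therefore let the rotation angle depend on $\|x\|$, as in the spiral maps of John (1961). The main point is that $N$ rotations can be switched on in this way with $\beta=O(1)$ and $L=O(\sqrt N)$.

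Let $e_1,\dots,e_{N+1}$ be the standard basis of $\mathbb R^{N+1}$, and let $X_j:=\operatorname{span}\{e_1,\dots,e_j\}$. For $\varphi\in[0,\frac\pi2]$, let $G_j$ be the rotation of the $(e_j,e_{j+1})$-plane with $G_je_j=\cos\varphi\,e_j+\sin\varphi\,e_{j+1}$. Put

$$U(\varphi):=G_1\cdots G_N,\qquad w_j:=G_1\cdots G_{j-1}e_j .$$

Dots denote derivatives with respect to $\varphi$.

**Lemma 4** (i) *For $j\le N$, the space $UX_j$ is contained in $X_{j+1}$ and is orthogonal to the unit vector $w_{j+1}$. Moreover, $|e_1^Tw_{j+1}|=\sin^j\varphi$.*

(ii) *For $\varphi<\frac\pi2$,*

$$\|\dot U\|_F\le2\sqrt N,\qquad\|\dot U\|\le\frac6{\cos\varphi},\qquad\|\ddot U\|_F\le\frac{24\sqrt N}{\cos\varphi},\qquad\|\ddot U\|\le\frac{52}{\cos^2\varphi}.$$

*Proof* On $X_j$, the matrix $U$ agrees with $G_1\cdots G_j$. This product is orthogonal, preserves $X_{j+1}$, and sends $e_{j+1}$ to $w_{j+1}$. Also,

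$$w_1=e_1,\qquad w_{j+1}=\cos\varphi\,e_{j+1}-\sin\varphi\,w_j. \tag{4.4}$$

Part (i) follows.

For (ii), put $W:=[w_1,\dots,w_{N+1}]$ and $S:=\sum_{j\le N}e_{j+1}e_j^T$. Since $\dot G_j=(e_{j+1}e_j^T-e_je_{j+1}^T)G_j$, the product rule gives $\dot U=AU$, where

$$A=\sum_{j\le N}(e_{j+1}w_j^T-w_je_{j+1}^T)=SW^T-WS^T .$$

The $w_j$ are unit vectors, so $\|A\|_F\le2\sqrt N$.

By (4.4), $W=DZ$ with $D:=\operatorname{diag}(1,\cos\varphi,\dots,\cos\varphi)$ and $Z:=(I+\sin\varphi\,S^T)^{-1}$. We have

$$\|Z\|\le\frac1{1-\sin\varphi}\le\frac2{\cos^2\varphi},\qquad\|e_1^TZ\|^2=\sum_{i=0}^N\sin^{2i}\varphi\le\frac1{\cos^2\varphi}.$$

Treating the first row separately, we get $\|W\|\le3/\cos\varphi$. Hence $\|A\|\le6/\cos\varphi$.

The same estimate for the shorter product $G_1\cdots G_{j-1}$ gives $\|\dot w_j\|\le6/\cos\varphi$. Therefore $\|\dot A\|_F\le12\sqrt N/\cos\varphi$. Next, $\dot W=(\dot D-\cos\varphi\,WS^T)Z$ has norm at most $8/\cos^2\varphi$, so $\|\dot A\|\le16/\cos^2\varphi$. The last two bounds in (ii) now follow from $\ddot U=(\dot A+A^2)U$. □

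**Theorem 6** *Let $b,h\ge0$, $p\ge1$, $N\ge1$ and $n\ge2N+2$, and put $c_0:=10^{-6}$. For every deterministic method there is a problem in $\mathcal P_n(b,h)$ such that*

$$\|F(z^j)\|\ge\frac{N^{-1/(2p)}}{16}\,\min\Bigl\{1,\frac{c_0(b+p^{-4}h)}{\sqrt N}\Bigr\}^Nf_0>0\qquad(1\le j\le N), \tag{4.5}$$

*provided that $b+h>0$.*

*Proof* Fix a unit vector $x^0$ and let $B_0=I$. A number $a>0$ and a function $\phi:[0,\infty)\to[0,\frac\pi2]$ will be specified below, independently of the method. For a matrix $V=[v_1,\dots,v_{N+1}]$ with orthonormal columns orthogonal to $x^0$, define

$$T(r):=I+V\bigl(U(\phi(r))-I\bigr)V^T,\qquad F(x):=T(\|x\|)x-av_1 .$$

Each $T(r)$ is orthogonal. Also $F(x^0)=x^0-av_1$, so $f_0=\sqrt{1+a^2}$.

*Choice of $V$.* Take any unit vector $v_1\perp x^0$. When the method has selected $z^j$, $j\le N$, take a unit vector $v_{j+1}$ orthogonal to

$$x^0,\ z^1,\dots,z^j,\ v_1,\dots,v_j .$$

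This is possible because $2j+1<n$. All later columns will also be orthogonal to $z^j$, so $V^Tz^j\in X_j$. By Lemma 4 (i), $F(z^j)$ depends only on $z^j$ and $v_1,\dots,v_{j+1}$. It can therefore be returned at once, and all answers agree with the final mapping $F$.

Taking the inner product of $F(z^j)$ with $Vw_{j+1}$, at the angle $\phi(\|z^j\|)$, gives $\|F(z^j)\|\ge a\sin^j\phi(\|z^j\|)$. We also have $\|F(z^j)\|\ge\|z^j\|-a$. Together these yield

$$\|F(z^j)\|\ge a\min_{0\le r\le2a}\sin^N\phi(r). \tag{4.6}$$

*Case 1: $b\ge p^{-4}h$.* Let $a=1$, and let $\phi$ be the constant $\alpha:=\min\{\frac\pi2,b/(2\sqrt N)\}$. Then $F$ is affine, with $\beta=1$ and $L=0$. By Lemma 4 (ii),

$$\|B_0-F'(x^0)\|_F=\|U(0)-U(\alpha)\|_F\le2\alpha\sqrt N\le b .$$

Since $\sin\alpha\ge2\alpha/\pi$, inequality (4.6) implies (4.5).

*Case 2: $b<p^{-4}h$.* Let

$$\alpha:=\min\Bigl\{\frac\pi2,\frac{10^{-5}h}{p^4\sqrt N}\Bigr\},\qquad\phi(r):=\alpha\max\{1-r^p,0\}^2,\qquad a:=\tfrac12(10N)^{-1/(2p)} .$$

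For $0<r<1$,

$$\cos\phi(r)\ge\sin(\tfrac\pi2r^p)\ge r^p,\qquad|\phi'(r)|\le2\alpha pr^{p-1},\qquad|\phi''(r)|\le2\alpha p^2r^{p-2}.$$

Lemma 4 (ii), the chain rule and $\alpha\le\frac\pi2$ now give

$$\begin{aligned}\|T'(r)\|_F&\le4\alpha p\sqrt N\,r^{p-1},&\qquad r\|T''(r)\|_F&\le155\,\alpha p^2\sqrt N\,r^{p-1},\\ \|T'(r)\|&\le19p/r,&r\|T''(r)\|&\le533\,p^2/r .\end{aligned} \tag{4.7}$$

Write $x=ru$ with $\|u\|=1$. Then

$$F'(x)=T(r)+rT'(r)uu^T\quad(x\ne0),\qquad F'(0)=T(0).$$

The Jacobian is continuous everywhere and equals $I$ for $r\ge1$. In particular, $F'(x^0)=B_0$.

For $0<r<1$, the derivative of $F'$ along a unit vector $v$ is

$$(u^Tv)\bigl(T'+T'uu^T+rT''uu^T\bigr)+T'(v_\perp u^T+uv_\perp^T),\qquad v_\perp:=v-(u^Tv)u .$$

In either matrix norm, this is at most four times the norm of $T'$ plus $r$ times the norm of $T''$. By (4.7), it is at most

$$171\,\alpha p^2\sqrt N\,r^{p-1}\ \text{ in the Frobenius norm},\qquad610\,p^2/r\ \text{ in the spectral norm}. \tag{4.8}$$

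A line segment contains at most three points with $r\in\{0,1\}$. Integrating along segments, we may therefore take $L=171\alpha p^2\sqrt N$.

The mapping $x\mapsto T(\|x\|)x$ preserves norms, so its inverse is $y\mapsto T(\|y\|)^Ty$. By (4.7), the Jacobian of the inverse has norm at most $1+19p$. We may thus take $\beta=20p$. Since $a\le\frac12$, we have $f_0<1.12$, and

$$\beta^2Lf_0\le10^5\alpha p^4\sqrt N\le h .$$

So the problem belongs to $\mathcal P_n(b,h)$.

It remains to evaluate (4.6). If $r\le2a$, then $r^{2p}\le1/(10N)$. By concavity of the sine,

$$\sin\phi(r)\ge\frac{2\alpha}\pi\sin\Bigl(\frac\pi2(1-r^p)^2\Bigr)\ge\frac{2\alpha}\pi\cos(\pi r^p)\ge\frac{2\alpha}\pi\Bigl(1-\frac1{2N}\Bigr).$$

Since $(1-\frac1{2N})^N\ge\frac12$ and $a\ge\frac17N^{-1/(2p)}$, we obtain

$$\|F(z^j)\|\ge\frac{N^{-1/(2p)}}{16}\Bigl(\frac{2\alpha}{\pi}\Bigr)^Nf_0. \tag{4.9}$$

As $p^{-4}h\ge\frac12(b+p^{-4}h)$, this implies (4.5). □

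Let $\mathcal N(b,h,\varepsilon)$ be the least $N$ with the following property. In every dimension $n$, some deterministic method finds a point $z^j$, $j\le N$, with $\|F(z^j)\|\le\varepsilon f_0$, for every problem in $\mathcal P_n(b,h)$.

**Corollary 1** *Let $K=1+b+h\ge2$. There are absolute constants $c',C'>0$ such that*

$$c'\,\Psi(K,\varepsilon)\le\mathcal N(b,h,\varepsilon)\le C'\,\Psi(K,\varepsilon)\qquad\text{for }0<\varepsilon\le1/K .$$

*The upper bound holds for all $\varepsilon\in(0,1)$. It is attained by Algorithm R-BLM with $\rho=0$ and fixed values of the other parameters, $\xi<\infty$. For $1/K<\varepsilon\le1/25$, the lower bound holds after division by $(\ln K)^8$.*

*Proof* Put $u:=K^{-2}\ln(1/\varepsilon)$ and $g:=1+u/\ln(2+u)$, so that $\Psi=K^2g$. From $\ln(2+u)\le\sqrt{2+u}$ we get $g\ge\frac12\sqrt{2+u}$.

Fix deterministic rules in Steps 4 and 5, and let $C$ be the constant of Theorem 5. If $N\ge4C^2\Psi$, then

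$$\frac N2\ln\frac N{C^2K^2}\ge2K^2g\ln(4g)\ge K^2g\ln(2+u)\ge\ln\frac1\varepsilon .$$

By (4.1), this proves the upper bound.

For the lower bounds, let $N:=\mathcal N(b,h,\varepsilon)$, $v:=N/K^2$ and $c_1:=c_0/2$. Since $b+h\ge K/2$, Theorem 6 gives

$$\varepsilon\ge\frac{N^{-1/(2p)}}{16}\min\Bigl\{1,\frac{c_1}{p^4\sqrt v}\Bigr\}^N\qquad\text{for every }p\ge1. \tag{4.10}$$

Let $\varepsilon\le1/K$ and take $p=1$. If $v\le c_1^2$, then (4.10) gives $\varepsilon\ge1/(16c_1K)>1/K$, which is false. Hence $v>c_1^2$. Taking logarithms in (4.10), we find $u\le C_5v\ln(2+v)$ with an absolute constant $C_5$. So either $v\ge u$ or $v\ge u/(C_5\ln(2+u))$. Together with $v>c_1^2$, each alternative gives $v\ge c'g$.

Now let $1/K<\varepsilon\le1/25$, so that $\Psi\le2K^2$. We may assume $N\le K^2$. Take $p=1+\log_2N\le3\log_2K$. Then $N^{-1/(2p)}/16\ge1/(16\sqrt2)>\varepsilon$, so the minimum in (4.10) is less than one. Thus $v>c_1^2/p^8$, as required. □

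Any choice $0<\rho\le L$ at most doubles $h$ in (1.7). With such a choice, the algorithm has both the optimal order and the convergence property of Section 3.

A spectral Lipschitz constant of $F'$ gives a Frobenius one after multiplication by $\sqrt n$. The next result shows that the spectral constant alone admits no polynomial dimension-free bound.

**Proposition 1** *Let $N\ge1$ and $n\ge2N+2$. For every deterministic method there is a problem with $B_0=F'(x^0)$ that satisfies (1.6) with the spectral norm in place of the Frobenius norm, and for which*

$$\beta^2Lf_0\le10^6(1+\log_2N)^4,\qquad\|F(z^j)\|>f_0/25\quad(1\le j\le N).$$

*Proof* Use the construction of Case 2 with $\alpha=\frac\pi2$ and $p=1+\log_2N$. For $r\le\frac12$ we have $r^{p-1}\le1/N$, and we apply the first bound in (4.8). For $r\ge\frac12$ we apply the second. This gives the spectral Lipschitz constant $L=1220p^2$. The two claims follow from $\beta=20p$, $f_0<1.12$ and (4.9). □

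## 5 Applications to NCP and wLCP

The smooth reformulations used by Tang et al. (2022) have singular Jacobians at their solutions (see their Remark 3). Neither their theorem nor ours applies to those equations. We use other standard reformulations.

### 5.1 Nonlinear complementarity problem

Let $g:\mathbb R^n\to\mathbb R^n$ have a locally Lipschitz Jacobian. The NCP asks for $x\ge0$ with $g(x)\ge0$ and $x^Tg(x)=0$. It is equivalent to $H(x):=\min\{x,g(x)\}=0$, where the minimum is componentwise. The mapping $H$ is continuous, so Algorithm R-BLM applies without smoothing.

**Proposition 2** *Apply Algorithm R-BLM with $\rho>0$ to $H$, and suppose that it does not stop. Let $x^*$ be an accumulation point with $x_i^*\ne g_i(x^*)$ for all $i$. Assume that the principal submatrix of $g'(x^*)$ indexed by $\{i:g_i(x^*)<x_i^*\}$ is nonsingular. Then $x^*$ solves the NCP, and $x^k\to x^*$ Q-superlinearly.*

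*Proof* Near $x^*$, each $H_i$ coincides with either $x_i$ or $g_i$. Thus $H'$ is Lipschitz there, and $\det H'(x^*)$ is the determinant of the stated submatrix. So $x^*$ is regular, and Theorems 3 and 4 apply. □

### 5.2 Weighted linear complementarity problem

The wLCP of Potra (2012) asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ with

$$x,s\ge0,\qquad Px+Qs+Ry=q,\qquad x_is_i=w_i\quad(1\le i\le n),$$

where $q\in\mathbb R^{n+m}$. We assume $w>0$ and use the smoothing function

$$\psi_i(z):=\tfrac12\Bigl(z_i+\sqrt{z_i^2+4w_i}\Bigr)$$

(compare Chen & Harker, 1993). The pairs $(x,s)=(\psi(z),\psi(-z))$ are exactly the positive pairs with $x_is_i=w_i$. Hence the wLCP is equivalent to

$$G(z,y):=P\psi(z)+Q\psi(-z)+Ry-q=0 .$$

**Proposition 3** (i) *Suppose that $R$ has full column rank and that $P\Delta x+Q\Delta s+R\Delta y=0$ implies $\Delta x^T\Delta s\ge0$. If Algorithm R-BLM with $\rho>0$ is applied to $G$ and does not stop, then its iterates either tend to infinity in norm or converge Q-superlinearly to a solution.*

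(ii) *Let $m=0$, $Q=-I$, and $v^TPv\ge\mu\|v\|^2$ for all $v$, where $\mu>0$. Then $G$ satisfies (1.6) with*

$$\beta=1+\frac{\|P-I\|}{\mu},\qquad L=\frac{\|P-I\|}{4\min_i\sqrt{w_i}} .$$

*So Theorem 5 applies from every starting point.*

*Proof* The matrix $D:=\psi'(z)$ is diagonal, with entries in $(0,1)$. If $G'(z,y)(v,\Delta y)=0$, then $\Delta x=Dv$ and $\Delta s=-(I-D)v$ satisfy the homogeneous equation in (i). Hence $-v^TD(I-D)v\ge0$, so $v=0$, and then $\Delta y=0$. Every point is therefore regular, and (i) follows from Theorems 3 and 4.

For (ii), let $\Delta z,\Delta x,\Delta s,\Delta G$ be the differences of $z,\psi(z),\psi(-z),G(z)$ between two points. Each $\psi_i$ is increasing, so $\Delta x^T\Delta s\le0$. Thus $\Delta x^T\Delta G\ge\mu\|\Delta x\|^2$, which gives $\|\Delta x\|\le\|\Delta G\|/\mu$. Since $\psi(z)-\psi(-z)=z$, we have $\Delta z=\Delta G-(P-I)\Delta x$. This gives $\beta$. Finally, $G'(z)=I+(P-I)D$, and the second derivative of $\psi_i$ in $z_i$ lies in $(0,1/(4\sqrt{w_i})]$. This gives $L$. □

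## 6 Conclusions

A line search that charges each step for the change in $F$ makes the residual path of the Broyden-like method finite in length. With $\rho>0$, one regular accumulation point then implies Q-superlinear convergence to a solution. Under (1.6), with $\rho\le L$ and $\xi$ finite, the method reaches relative accuracy $\varepsilon$ in $O(\Psi(K,\varepsilon))$ evaluations. For $K\ge2$ and $\varepsilon\le1/K$, no deterministic derivative-free method has a better dimension-free order.

The lower bound needs $n\ge2N+2$, so it does not conflict with the faster asymptotic rates known in fixed dimension (Gay, 1979). It does not cover randomized methods, and for fixed $\varepsilon\le1/25$ it leaves a polylogarithmic gap. All results assume exact arithmetic, and we have not tested the method numerically.
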